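\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\risk}{\mathscr{R}_d(N)}
\newcommand{\xrisk}{\mathscr{X}_d(N)}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lspan}{span}

\begin{document}

\title{A short proof of the exact lower bound for\\ smooth strongly convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drori and Taylor determined how close to the minimizer of a smooth strongly convex function a deterministic first-order method can be guaranteed to get in $N$ oracle calls. We give a short proof of their lower bound and of the general criterion behind it, which covers both distances and function values. The hard function is written as a quadratic plus a rescaled Moreau envelope of a maximum of affine functions, and the adversary reveals one affine piece per call. The consistency of its answers reduces to one inequality between consecutive pieces at a single point. The proof uses only textbook properties of the envelope, and it lowers the required dimension from $2N+1$ to $N+1$.

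\medskip\noindent
\textbf{Keywords:} Oracle complexity, strong convexity, Moreau envelope, resisting oracle.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy that deterministic first-order methods can guarantee on the problem
\[
    \min_{x\in\real^d} f(x),
\]
where $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz in the Euclidean norm. Throughout, $0\le\mu<L$ and $q:=\mu/L$.

For $\mu>0$, the gradient method shrinks the distance to the minimizer $x_*$ by a factor $(1-q)/(1+q)$ per step. Nesterov's method~\cite{nesterov} brings this distance to $O((1-\sqrt q)^{N/2})$ in $N$ steps, and the Triple Momentum Method~\cite{tmm} brings it to $O((1-\sqrt q)^N)$. The best guarantee belongs to the Information-Theoretic Exact Method (ITEM) of Taylor and Drori. In any dimension, its output $z_N$ after $N$ gradient evaluations satisfies~\cite[Theorem~3 and Section~2.3]{item}
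\begin{equation}\label{E:item}
    \|z_N-x_*\|\le \frac{\lambda_N}{\sqrt q}\,\|x_0-x_*\|,
\end{equation}
where $x_0$ is the starting point and
\begin{equation}\label{E:lambda}
    \lambda_0=\sqrt q,\qquad
    \lambda_{i+1}=\frac{1-\sqrt{q-(1-q)\lambda_i^2}}{1+\lambda_i^2}\,\lambda_i .
\end{equation}

The sense in which this is best possible is that of Nemirovski and Yudin~\cite{ny}. Fix $R\ge0$. An \emph{instance} is a pair $(f,x_0)$, where $f$ is as above and has a minimizer within distance $R$ of $x_0$. A method receives $x_0$ and learns about $f$ by calling the oracle $\oracle_f(y)=(f(y),\nabla f(y))$. Let $\mathcal A_N$ consist of the methods that make at most $N$ calls and whose queries and output $A(\oracle_f,x_0)$ are arbitrary functions of $x_0$ and the preceding answers. The \emph{minimax risk} and the \emph{minimax error} are
\begin{align*}
    \risk &:= \inf_{A\in\mathcal A_N}\ \sup_{(f,x_0)}\ \bigl(f(A(\oracle_f,x_0))-\min f\bigr),\\
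    \xrisk &:= \inf_{A\in\mathcal A_N}\ \sup_{(f,x_0)}\ \dist\bigl(A(\oracle_f,x_0),\,\arg\min f\bigr),
\end{align*}
with the suprema taken over all instances on $\real^d$.

The classical lower bounds use quadratic objectives and give the rate $(1-\sqrt q)/(1+\sqrt q)$ for the distance~\cite[Section~2.1.4]{nesterov}. Drori and Taylor proved that $\xrisk\ge\lambda_NR/\sqrt q$ in dimension $d=2N+1$, so that~\eqref{E:item} cannot be improved~\cite[Corollary~4]{dt}. They deduce this from a criterion that turns two scalar sequences into lower bounds on both $\risk$ and $\xrisk$~\cite[Theorem~4]{dt}. Their proof begins with an extension of first-order data, defined by a quadratic program over a simplex. A separation and limiting argument gives conditions for this extension to be a zero-chain, and these conditions are checked case by case. A general reduction~\cite{cdhs} then passes from zero-chains to arbitrary methods. Finally, the best sequences are built by an induction on $N$ that rescales all their terms at each step.

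Recently, Drori~\cite{drori26} enlarged this family of hard functions and determined $\risk$ exactly. His treatment also gives a more direct route to the function-value part of the criterion. It describes the functions through the distance to a polytope, and it excludes each unrevealed vertex from the projection by a weight-transfer lemma, whose hypothesis is tested against every vertex. It retains the zero-chain reduction and the requirement $d\ge2N+1$.

\subsection{Contribution}

\begin{enumerate}
    \item We prove the full criterion of~\cite{dt}, for all $0\le\mu<L$ and both inaccuracy measures (Theorem~\ref{T:main}). The extension theorem, the zero-chain conditions and their verification are replaced by the single inequality~\eqref{E:key}. The reduction to arbitrary methods is replaced by Gram--Schmidt orthogonalization of the queries.
    \item We obtain the exact bound on $\xrisk$ from explicit sequences and one telescoping sum (Corollary~\ref{C:exact}).
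    \item The argument needs only $d\ge N+1$. This range was known for $\mu=0$~\cite{drori17}, while~\cite{dt,drori26} require dimension $2N+1$.
\end{enumerate}

The hard function itself is that of~\cite{dt}, written differently (Remark~\ref{R:same}), and the plan of the proof has well-known precedents. Revealing a maximum of affine functions piece by piece, with signs chosen against the queries, goes back to~\cite{ny}. Guzm\'an and Nemirovski~\cite{gn} smooth such maxima by infimal convolution. They keep the future pieces inactive on a whole ball around each query, which yields bounds up to constant factors. A one-sided condition on the newest coordinate is also what gives dimension $N+1$ in~\cite{drori17}. Without strong convexity, exact lower bounds for proximal oracles appear in~\cite{jgr} and, with maxima of affine functions, in~\cite{gw}. Moreau envelopes of support functions are used against gradient descent in~\cite{mc}. The observation added here is that the hypotheses of Drori and Taylor are just what is needed for the future pieces to be dominated at one proximal point, and that no other point matters.

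\section{Preliminaries}

For a convex function $h:\real^d\to\real$, the \emph{Moreau envelope} is
\[
    M_h(z):=\min_{x\in\real^d}\Bigl\{h(x)+\tfrac12\|x-z\|^2\Bigr\},
\]
and $\prox_h(z)$ denotes the unique minimizer. The lower bounds rely on no outside result other than the following standard facts; see~\cite{moreau} and~\cite[Chapters~3 and~6]{beck}.

\begin{proposition}\label{P:moreau}
Let $h=\max_j\ell_j$ be a maximum of finitely many affine functions $\ell_j(x)=b_j-\langle w_j,x\rangle$.
\begin{enumerate}
    \item[(i)] $M_h$ is convex and differentiable, and $\nabla M_h(z)=z-\prox_h(z)$ is $1$-Lipschitz.
    \item[(ii)] $p=\prox_h(z)$ if and only if $p-z\in\conv\{w_j:\ell_j(p)=h(p)\}$.
\end{enumerate}
\end{proposition}

Part (ii) is the optimality condition $z-p\in\partial h(p)$.

\section{A family of hard functions}\label{S:family}

In this section the smoothness constant is $1$ and the strong convexity constant is $q\in[0,1)$. We fix numbers $\gamma_0,\dots,\gamma_N$ and $\delta_0,\dots,\delta_N$ such that
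\begin{align}
    & 0\le q\delta_i\le\gamma_i\le\delta_i, && i=0,\dots,N, \label{A:order}\\
    & \gamma_{i+1}\delta_{i+1}\le(\gamma_i-q\delta_i)(\delta_i-\gamma_i), && i=0,\dots,N-1. \label{A:chain}
\end{align}
We set $\gamma_{N+1}=\delta_{N+1}=0$. By~\eqref{A:order}, inequality~\eqref{A:chain} then holds for $i=N$ as well.

\begin{framed}
\noindent\textbf{The construction.}
Given orthonormal vectors $u_0,\dots,u_N\in\real^d$, put $u_{N+1}:=0$ and $x_*:=\sum_{i=0}^N\delta_iu_i$. For $0\le j\le N+1$, let
\[
    w_j:=\gamma_ju_j+q\sum_{i<j}\delta_iu_i,\qquad
    \ell_j(x):=\langle w_j,x_*-x\rangle .
\]
For $0\le k\le N+1$, let
\[
    h_k:=\max_{0\le j\le k}\ell_j,\qquad
    f_k(y):=\frac q2\|y\|^2+\frac1{1-q}\,M_{h_k}\bigl((1-q)y\bigr).
\]
The hard function is $f:=f_{N+1}$, and we write $h:=h_{N+1}$.
\end{framed}

By Proposition~\ref{P:moreau}(i), each $f_k$ is $q$-strongly convex, and its gradient
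\begin{equation}\label{E:grad}
    \nabla f_k(y)=qy+\nabla M_{h_k}\bigl((1-q)y\bigr)=y-\prox_{h_k}\bigl((1-q)y\bigr)
\end{equation}
is Lipschitz with constant $q+(1-q)=1$. Moreover, the constant term $\langle w_j,x_*\rangle=\gamma_j\delta_j+q\sum_{i<j}\delta_i^2$ of $\ell_j$ is the same for every choice of the vectors $u_i$. Hence \emph{$f_k$ is determined by $u_0,\dots,u_k$ alone}.

The first lemma locates the minimizer of $f$ and exhibits a half-space of poor approximate solutions.

\begin{lemma}\label{L:bad}
The point $x_*$ minimizes $f$. If $\langle y,u_N\rangle\le0$, then
\[
    \|y-x_*\|\ge\delta_N
    \qquad\text{and}\qquad
    f(y)-f(x_*)\ge\frac{2\gamma_N\delta_N-\gamma_N^2-q\delta_N^2}{2(1-q)}.
\]
\end{lemma}

\begin{proof}
All the $\ell_j$ vanish at $x_*$, and $x_*-(1-q)x_*=w_{N+1}$. Thus $\prox_h((1-q)x_*)=x_*$ by Proposition~\ref{P:moreau}(ii), and $\nabla f(x_*)=0$ by~\eqref{E:grad}. The first bound follows from $\|y-x_*\|\ge\langle x_*-y,u_N\rangle\ge\delta_N$.

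For the second, write $c:=\sum_{i<N}\delta_iu_i$, so that $x_*=c+\delta_Nu_N$ and $w_N=qc+\gamma_Nu_N$. The proximal point just found gives
\[
    f(x_*)=\frac q2\|x_*\|^2+\frac{q^2\|x_*\|^2}{2(1-q)}=\frac{q\|c\|^2+q\delta_N^2}{2(1-q)}.
\]
Since $M_h\ge M_{\ell_N}=\ell_N-\frac12\|w_N\|^2$ and $\langle w_N,y\rangle\le q\langle c,y\rangle$, we also have
\begin{align*}
    f(y)&\ge\frac q2\|y\|^2-q\langle c,y\rangle+\frac{2\langle w_N,x_*\rangle-\|w_N\|^2}{2(1-q)}\\
    &=\frac q2\|y-c\|^2+\frac{q\|c\|^2+2\gamma_N\delta_N-\gamma_N^2}{2(1-q)}.
\end{align*}
Subtracting $f(x_*)$ proves the claim.
\end{proof}

The second lemma is the heart of the proof. It identifies queries that can be answered before $u_{k+1},\dots,u_N$ have been chosen.

\begin{lemma}\label{L:local}
Let $0\le k\le N$. If $y\in\lspan\{u_0,\dots,u_k\}$ and $\langle y,u_k\rangle\le0$, then $f(y)=f_k(y)$ and $\nabla f(y)=\nabla f_k(y)$.
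\end{lemma}

\begin{proof}
Let $z:=(1-q)y$, $p:=\prox_{h_k}(z)$ and $p_j:=\langle p,u_j\rangle$. By Proposition~\ref{P:moreau}(ii), $p-z$ is a convex combination of $w_0,\dots,w_k$. These vectors lie in $\lspan\{u_0,\dots,u_k\}$, and their coordinates along $u_k$ are $0,\dots,0,\gamma_k$. Therefore $p_k\le\gamma_k$, and $p_j=0\le\gamma_j$ for $j>k$.

Now let $k\le j\le N$. Since $w_{j+1}-w_j=\gamma_{j+1}u_{j+1}-(\gamma_j-q\delta_j)u_j$, conditions~\eqref{A:order} and~\eqref{A:chain} give
\begin{equation}\label{E:key}
\begin{aligned}
    \ell_{j+1}(p)-\ell_j(p)
    &=\gamma_{j+1}\delta_{j+1}-(\gamma_j-q\delta_j)(\delta_j-p_j)\\
    &\le\gamma_{j+1}\delta_{j+1}-(\gamma_j-q\delta_j)(\delta_j-\gamma_j)\le0.
\end{aligned}
\end{equation}
Hence $h(p)=h_k(p)$. As $h\ge h_k$ everywhere, the minimizer $p$ of $h_k+\frac12\|\cdot-z\|^2$ also minimizes $h+\frac12\|\cdot-z\|^2$, with the same value. That is, $M_h(z)=M_{h_k}(z)$ and $\prox_h(z)=\prox_{h_k}(z)$. The definition of $f_k$ and~\eqref{E:grad} complete the proof.
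\end{proof}

\begin{remark}\label{R:same}
Dualizing the minimization that defines $M_h$ gives
\[
    f(y)-f(x_*)=\frac12\|y-x_*\|^2-\frac{1-q}2\dist^2(y,K),\qquad
    K:=\conv\Bigl\{\frac{x_*-w_j}{1-q}:0\le j\le N+1\Bigr\}.
\]
When the $u_j$ are the negatives of the canonical basis vectors, this is the function of~\cite{dt}, in the form given to it in~\cite[Section~3]{drori26}. We do not use this identity. Those papers show that the dual solution for the full function can be supported on the revealed indices. Lemma~\ref{L:local} instead starts from the primal solution for the truncated function, whose support is evident, and checks that it remains optimal.
\end{remark}

\section{Lower complexity bounds}

We can now prove the main result. For $d=2N+1$ it is~\cite[Theorem~4]{dt}.

\begin{theorem}\label{T:main}
Let $0\le\mu<L$, $R\ge0$, $N\ge0$ and $d\ge N+1$. Suppose that $\{\gamma_i\}_{0\le i\le N}$ and $\{\delta_i\}_{0\le i\le N}$ satisfy~\eqref{A:order} and~\eqref{A:chain} with $q=\mu/L$, and that $\sum_{i=0}^N\delta_i^2\le R^2$. Then
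\[
    \risk\ge\frac{L^2}{2(L-\mu)}\Bigl(2\gamma_N\delta_N-\gamma_N^2-\frac\mu L\delta_N^2\Bigr).
\]
If $\mu>0$, then also
\[
    \xrisk\ge\delta_N .
\]
\end{theorem}

\begin{proof}
Take $A\in\mathcal A_N$. By adding calls whose answers are ignored, we may assume that it makes exactly $N$ calls. We run it from $x_0=0$, denote its queries by $y_0,\dots,y_{N-1}$ and its output by $y_N$, and choose $u_0,\dots,u_N$ along the way.

When $A$ produces $y_k$, let $v$ be the component of $y_k$ orthogonal to $u_0,\dots,u_{k-1}$. If $v\ne0$, put $u_k:=-v/\|v\|$. Otherwise let $u_k$ be any unit vector orthogonal to $u_0,\dots,u_{k-1}$, which exists because $k<d$. In both cases,
\[
    y_k\in\lspan\{u_0,\dots,u_k\}\qquad\text{and}\qquad\langle y_k,u_k\rangle\le0 .
\]
The function $f_k$ is now determined. If $k<N$, we answer the query with $(Lf_k(y_k),L\nabla f_k(y_k))$.

At the end, $f$ is determined. The pair $(Lf,0)$ is an instance, because $Lf$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has the minimizer $x_*$ with $\|x_*\|\le R$. By Lemma~\ref{L:local}, every answer we gave equals $\oracle_{Lf}(y_k)$. Since $A$ is deterministic, it follows that $A(\oracle_{Lf},0)=y_N$. Lemma~\ref{L:bad} applied to $y_N$ gives both bounds, as the minimizer is unique when $\mu>0$.
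\end{proof}

It remains to choose the sequences. The case $\mu=0$ is treated in Appendix~\ref{S:convex}. For $\mu>0$, the geometric sequences of~\cite[Corollary~3]{dt} give the following bound on function values.

\begin{corollary}\label{C:geometric}
If $0<\mu<L$ and $d\ge N+1$, then
\[
    \risk\ge\mu\,\frac{2-\sqrt q}{1+\sqrt q}\,(1-\sqrt q)^{2N}R^2 .
\]
\end{corollary}

\begin{proof}
Let $s:=\sqrt q$, $\delta_i:=\sqrt{s(2-s)}\,(1-s)^iR$ and $\gamma_i:=s\delta_i$. Then~\eqref{A:order} holds because $q\le s\le1$, both sides of~\eqref{A:chain} equal $s(1-s)^2\delta_i^2$, and summing the geometric series gives $\sum_{i=0}^N\delta_i^2\le R^2$. Theorem~\ref{T:main} yields $\risk\ge Ls\delta_N^2/(1+s)$, which is the stated bound.
\end{proof}

We come finally to the exact bound on the distance, which for $d=2N+1$ is~\cite[Corollary~4]{dt}.

\begin{corollary}\label{C:exact}
Let $0<\mu<L$, $R>0$ and $d\ge N+1$. Then the sequence~\eqref{E:lambda} is well defined, and
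\[
    \xrisk\ge\frac{\lambda_NR}{\sqrt q}\ge(1-\sqrt q)^NR .
\]
\end{corollary}

\begin{proof}
If $0<\lambda_i\le\sqrt q$, the radicand in~\eqref{E:lambda} lies in $[q^2,q)$, so $0<\lambda_{i+1}<(1-q)\lambda_i$. By induction, the sequence is well defined. By the quadratic formula, the ratio $\rho=\lambda_{i+1}/\lambda_i$ solves $(1-\rho)^2+\lambda_i^2\rho^2=q$. Hence, for $0\le i<N$, the numbers $t_i:=1-\lambda_{i+1}/\lambda_i$ satisfy
\begin{equation}\label{E:t}
    \lambda_{i+1}=(1-t_i)\lambda_i,\qquad \lambda_{i+1}^2=q-t_i^2,\qquad q<t_i<\sqrt q .
\end{equation}
In particular, $\lambda_N\ge(1-\sqrt q)^N\sqrt q$, which is the second inequality.

Put $t_N:=1$. Define positive numbers $r_0,\dots,r_N$, up to a common factor, by $r_{i+1}^2=(1-t_i)(1-q/t_i)\,r_i^2$, and fix the factor by $r_N=\lambda_NR/\sqrt q$. Take
\[
    \delta_i:=r_i\sqrt{t_i},\qquad \gamma_i:=\frac{q\,r_i}{\sqrt{t_i}},\qquad i=0,\dots,N .
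\]
Then~\eqref{A:order} holds because $\gamma_i/\delta_i=q/t_i\in[q,1]$, and both sides of~\eqref{A:chain} equal $qr_{i+1}^2$.

To sum the $\delta_i^2$, let $S_i:=r_i^2(q/\lambda_i^2-1)$. Then $S_0=0$, and for $i<N$ the relations~\eqref{E:t} give
\[
    S_i+\delta_i^2
    =\frac{r_i^2(1-t_i)\bigl(q(1-t_i)-\lambda_{i+1}^2\bigr)}{\lambda_{i+1}^2}
    =\frac{r_i^2(1-t_i)\,t_i(t_i-q)}{\lambda_{i+1}^2}
    =\frac{r_{i+1}^2t_i^2}{\lambda_{i+1}^2}
    =S_{i+1}.
\]
Therefore $\sum_{i=0}^N\delta_i^2=S_N+r_N^2=qr_N^2/\lambda_N^2=R^2$, and Theorem~\ref{T:main} gives $\xrisk\ge\delta_N=\lambda_NR/\sqrt q$.
\end{proof}

\section{Conclusion}

The lower bounds of Drori and Taylor follow from the classical adversary for maxima of affine functions, once the pieces are compared at the proximal point of the truncated maximum. Together with the guarantee~\eqref{E:item} for ITEM, Corollary~\ref{C:exact} gives
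\[
    \xrisk=\frac{\lambda_NR}{\sqrt{\mu/L}}\qquad\text{for all } 0<\mu<L \text{ and } d\ge N+1 .
\]

For function values with $\mu>0$, we have recovered the bounds of~\cite{dt}. The exact value found in~\cite{drori26} comes from a larger family of functions, which we have not treated. It would be interesting to know whether Lemma~\ref{L:local} extends to that family, and whether that value too is already attained in dimension $N+1$.

\appendix
\section*{Appendix}

\section{The case $\mu=0$}\label{S:convex}

Theorem~\ref{T:main} also yields the exact lower bound of~\cite{drori17} in its original range of dimensions. The sequences are those of~\cite{drori17} and~\cite[Appendix~B]{dt}.

\begin{corollary}
Let $\mu=0$, $R>0$, $N\ge1$ and $d\ge N+1$. Let $\theta_{-1}:=0$, and define $\theta_0,\dots,\theta_N\ge1$ by
\[
    \theta_i^2-\theta_i=\theta_{i-1}^2\quad(0\le i<N),\qquad \theta_N^2-\theta_N=2\theta_{N-1}^2 .
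\]
Then $\risk\ge LR^2/(2\theta_N^2)$.
\end{corollary}

\begin{proof}
Put $s_i:=2\theta_i$ for $i<N$ and $s_N:=\theta_N$. Given $\zeta_0>0$, let $\zeta_{i+1}:=(1-1/s_i)\zeta_i$ for $i<N$, and take $\gamma_i:=\sqrt{\zeta_i/s_i}$ and $\delta_i:=\sqrt{s_i\zeta_i}$ for $i\le N$. Then~\eqref{A:order} holds because $s_i\ge1$, and both sides of~\eqref{A:chain} equal $\zeta_{i+1}$. For $i<N$,
\[
    4\theta_{i-1}^2\zeta_i+\delta_i^2=(4\theta_i^2-2\theta_i)\zeta_i=4\theta_i^2\zeta_{i+1}.
\]
Telescoping gives
\[
    \sum_{i=0}^N\delta_i^2=(4\theta_{N-1}^2+\theta_N)\zeta_N=(2\theta_N^2-\theta_N)\zeta_N=\theta_N^2\,(2\gamma_N\delta_N-\gamma_N^2).
\]
Choose $\zeta_0$ so that this sum equals $R^2$, and apply Theorem~\ref{T:main}.
\end{proof}

\end{document}
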